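\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\pr}{\textnormal{pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ev}{\mathcal{O}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tp}{top}

\title{\bf Identifying Interactive Causes without a Parametric Model for the Secondary Outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether an observed outcome was due to one of two binary exposures or to their interaction depends on a latent response class. Luo, Li, Wang, Wei and Geng identify the posterior probabilities of these classes under monotonicity and no confounding, using a secondary outcome whose law in each class belongs to a specified parametric family. We show that no family has to be specified. Each of the six classes may have its own unknown distribution, which each exposure combination shifts and rescales by unknown amounts. For all sufficiently smooth distributions and almost all locations and scales, the posterior probabilities are identifiable except in one explicit case of ties. That case is also a counterexample to the earlier theorem as stated. If the six distributions have different shapes, the assumption of no confounding can be dropped as well. Without monotonicity, we obtain identification for any number of exposures, with one unknown shape at each exposure level, when the class probabilities are distinct.
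\end{abstract}

\section{Introduction}

A study of causal effects asks what an intervention will do to a population. Causal attribution starts from an outcome that has been observed and asks what produced it \citep{pearl,dawid}. With two exposures, one possible answer is that neither would have sufficed alone. For a smoker who worked with asbestos and has lung cancer, the probability of this answer depends on the joint law of four potential outcomes. The four observed risks generally only bound that law, even when the exposures are randomized and never protective \citep{miettinen,darroch}.

\citet{luoA} obtained point identification from a secondary outcome $W$. Their Theorem~1 assumes monotonicity, no confounding, and normality of $W$ given the exposures and the latent class. Their Theorem~2 trades monotonicity for a distinguishability condition. Another identifiable family may replace the normal one, but the analyst has to know which. Among later papers, \citet{luoB} identify certain averages of responsibility while leaving the class probabilities partially identified, and \citet{hashimoto} study joint probabilities of potential outcomes under further monotonicity conditions.

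Mixtures with unknown components have been identified from symmetry \citep{bordes,hunter} and from serial dependence \citep{gassiat}. The closest idea to ours is that of \citet{kitamura}, in whose switching regressions a covariate shifts components with different unknown laws. Here there are only four exposure levels, and each of them also rescales every component by an unknown factor.

This paper makes three contributions. First, Theorem~\ref{thm:main} replaces the normal law by six unrelated and unknown laws. For almost all locations and scales, it gives a necessary and sufficient condition for identification, with no symmetry or moment assumption. The same condition corrects Theorem~1 of \citet{luoA}. Second, Theorem~\ref{thm:conf} removes the assumption of no confounding when the shapes differ. Third, Theorem~\ref{thm:nomono} removes normality for any number of exposures without monotonicity. Confounding and multiple exposures are both left for future work by \citet{luoA}.

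Section~\ref{sec:not} sets out the notation, and Section~\ref{sec:id} states the results. Section~\ref{sec:lung} relates them to the lung cancer example, and Section~\ref{sec:disc} discusses their limits. All proofs are in the Supplementary Material that follows the references.

\section{Notation and Definitions}\label{sec:not}

Let $Z$ and $M$ be binary exposures, and suppose that $A=(Z,M)$ takes each of the values $00,01,10,11$ with positive probability. The binary outcome is $Y=Y_A$, and the latent class is $G=Y_{00}Y_{01}Y_{10}Y_{11}$. For a class $g$, let $g_a$ be its outcome at level $a$. We observe the law of $(A,Y,W)$, where $W$ is real valued. Everything may be read as conditional on a fixed value of the baseline covariates.

\begin{assumption}[Monotonicity]\label{as:mono}
$Y_{00}\le Y_{01}\le Y_{11}$ and $Y_{00}\le Y_{10}\le Y_{11}$.
\end{assumption}

\begin{assumption}[No confounding]\label{as:nc}
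$A$ is independent of $G$.
\end{assumption}

\citet{luoA} state independence for one potential outcome at a time, but their proofs use the joint form above. Assumption~\ref{as:mono} leaves six classes: immune ($0000$), synergistic ($0001$), smoking ($0011$), asbestos ($0101$), parallel ($0111$) and doomed ($1111$). A \emph{cell} is a pair $c=(a,y)$, and it contains the classes with $g_a=y$. Table~\ref{tab:cells} lists them. The only two classes that never share a cell are $0000$ and $1111$.

\begin{table}[h]
\centering
\caption{The classes in each cell under monotonicity.}\label{tab:cells}
\medskip
\begin{tabular}{cll}
\toprule
$a$ & $y=0$ & $y=1$\\
\midrule
$00$ & $0000,\ 0001,\ 0011,\ 0101,\ 0111$ & $1111$\\
$01$ & $0000,\ 0001,\ 0011$ & $0101,\ 0111,\ 1111$\\
$10$ & $0000,\ 0001,\ 0101$ & $0011,\ 0111,\ 1111$\\
$11$ & $0000$ & $0001,\ 0011,\ 0101,\ 0111,\ 1111$\\
\bottomrule
\end{tabular}
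\end{table}

Put $\pi_g=\pr(G=g)$, $\pi_{g\mid a}=\pr(G=g\mid A=a)$ and $\delta_a=\pr(Y=1\mid A=a)$. The \emph{component} of class $g$ at level $a$ is the measure $Q_{a,g}=\pr(W\in\cdot\,,G=g\mid A=a)$, whose mass is $\pi_{g\mid a}$. The data give the law of $A$ and the sums
\[
\Phi_{a,y}=\pr(W\in\cdot\,,Y=y\mid A=a)=\sum_{g:\,g_a=y}Q_{a,g}.
\]
The targets are the posterior probabilities of $G=g$ given the evidence $\Ev=(A=a,Y=y)$ or $\tilde\Ev=(\Ev,W=w)$. They vanish if $g_a\ne y$, and otherwise
\begin{equation}\label{eq:post}
\pi_g(\Ev)=\frac{\pi_{g\mid a}}{\pr(Y=y\mid A=a)},\qquad
\pi_g(\tilde\Ev)=\frac{dQ_{a,g}}{d\Phi_{a,y}}(w).
\end{equation}
The second is defined up to a $\Phi_{a,y}$-null set.

Given a list of assumptions, a \emph{competitor} is any parameter value that satisfies them and yields the true law of $(A,Y,W)$. A quantity is \emph{identifiable} if every competitor gives it its true value.

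\section{Identification of Posterior Probabilities}\label{sec:id}

\subsection{Identification with the monotonicity assumption}

We replace normality by the following model.

\begin{assumption}[Class-specific shapes]\label{as:shape}
There are probability laws $F_g$ on $\R$, locations $\mu_{a,g}\in\R$ and scales $\sigma_{a,g}>0$, all unknown, such that given $A=a$ and $G=g$, the variable $W$ is distributed as $\mu_{a,g}+\sigma_{a,g}\varepsilon_g$ with $\varepsilon_g\sim F_g$.
\end{assumption}

The model of \citet{luoA} is the case in which every $F_g$ is known to be standard normal. We say that two laws have the same \emph{shape}, and write $F\simeq F'$, if an increasing affine map carries one to the other.

\begin{definition}\label{def:reg}
A finite collection of laws is \emph{regular} if at least one of the following holds.
\begin{itemize}
\item[(a)] Each characteristic function is $O(|t|^{-N})$ as $|t|\to\infty$, for every $N$.
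\item[(b)] The laws have no atoms, and the set of all their images under increasing affine maps is linearly independent.
\end{itemize}
\end{definition}

Condition (a) holds for all smooth densities whose derivatives are all integrable. Examples are the normal, Student, Cauchy, logistic and lognormal laws and their finite mixtures. It also holds for an arbitrary variable plus an independent normal error, however small. Condition (b) is the criterion of \citet{yakowitz} for an identifiable mixture family, and it covers gamma laws.

Regularity and positivity of the class probabilities will be required of the true parameter only. A competitor may use any six laws, and may give some classes probability zero. The phrase \emph{for almost all locations and scales} means outside a Lebesgue null set of values of $(\mu_{a,g},\sigma_{a,g})_{a,g}$, as in the generic identifiability of \citet{allman}. The null set depends on the true laws $F_g$, but not on the class probabilities.

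\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:mono}, \ref{as:nc} and \ref{as:shape} hold. Suppose that the true laws $F_g$ are regular and the six true $\pi_g$ are positive. For almost all locations and scales, the following hold.
\begin{itemize}
\item[(i)] The probabilities $\pi_g$ and $\pi_g(\Ev)$ are all identifiable unless
\begin{equation}\label{eq:tie}
\pi_{0001}=\pi_{0111}\ne\pi_{0011}=\pi_{0101},\qquad F_{0001}\simeq F_{0111},\qquad F_{0011}\simeq F_{0101}.
\end{equation}
Under \eqref{eq:tie}, exactly two vectors $\pi$ fit the observed law. They differ by exchanging the two values in \eqref{eq:tie}.
\item[(ii)] The probabilities $\pi_g(\tilde\Ev)$ are all identifiable if and only if no two classes that share a cell have both the same probability and the same shape.
\end{itemize}
\end{theorem}

Since $\pi_{0011}-\pi_{0101}=\delta_{10}-\delta_{01}$ and $\pi_{0001}-\pi_{0111}=\delta_{11}-\delta_{10}-\delta_{01}+\delta_{00}$, the exception \eqref{eq:tie} can occur only if
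\begin{equation}\label{eq:risk}
\delta_{01}=\delta_{10}=(\delta_{00}+\delta_{11})/2 .
\end{equation}
It can therefore usually be excluded from the four risks alone.

No cell can be decomposed by itself in this model, so the proof must use the cells jointly. There are eight observed measures and six unknown laws. Eliminating a competitor's laws leaves linear relations among shifted and rescaled copies of the observed measures. This step follows the cross-relation idea in blind channel identification \citep{xu}, although here the operators do not commute. We show that a competitor needs all of its free parameters to satisfy these relations, and then that it must reproduce the true components.

Both exceptions in Theorem~\ref{thm:main}, the ties and the null set, are needed.

\begin{example}[Ties]\label{ex:tie}
List the classes as $0000,0001,0011,0101,0111,1111$, and let
\[
\pi=(0.35,\,0.1,\,0.2,\,0.2,\,0.1,\,0.05),\qquad \pi'=(0.35,\,0.2,\,0.1,\,0.1,\,0.2,\,0.05).
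\]
Under $\pi$, give the classes any normal laws that are distinct at each level. To obtain the laws under $\pi'$, exchange those of $0001$ and $0011$, and those of $0101$ and $0111$, at the levels $00$, $01$ and $11$. At the level $10$, exchange those of $0001$ and $0101$, and those of $0011$ and $0111$. Each exchange stays inside a cell and pairs a weight $0.1$ with a weight $0.2$, so all the $\Phi_{a,y}$ agree. Yet the posterior probability of synergy given $Z=M=Y=1$ is $2/13$ under $\pi$ and $4/13$ under $\pi'$.
\end{example}

Both parameter values satisfy the assumptions of Theorem~1 of \citet{luoA}, so that theorem fails as stated. Its proof forms the union of two unlabelled lists of weights, and with ties the multiplicities in this union are not determined. The following correction holds at every choice of means and variances allowed in their model.

\begin{proposition}\label{prop:normal}
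Let Assumptions \ref{as:mono} and \ref{as:nc} hold, and assume that at each level the six classes have distinct normal laws for $W$. If the true $\pi_g$ are positive, then $\pi$ fails to be identifiable exactly when $\pi_{0001}=\pi_{0111}\ne\pi_{0011}=\pi_{0101}$.
\end{proposition}

\begin{example}[The null set]\label{ex:null}
Under Assumptions \ref{as:mono} and \ref{as:nc}, suppose that $W$ has a positive density $f_g$ in class $g$ that does not depend on $a$. Let $f_*=\min(\pi_{0011}f_{0011},\pi_{0101}f_{0101})$ and $0<\theta<1$. Subtract $\theta f_*$ from the components of $0011$ and $0101$, and add it to those of $0001$ and $0111$. By Table~\ref{tab:cells}, no $\Phi_{a,y}$ changes. Assumption~\ref{as:shape} still holds, and $\pi_{0001}$ has increased by $\theta\int f_*$.
\end{example}

Thus an effect of the exposures on $W$ is what allows the parametric family to be dropped. Theorem~\ref{thm:main} uses Assumption~\ref{as:nc} only to attach class labels to the recovered components, and the shapes can do this instead.

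\begin{theorem}\label{thm:conf}
Let only Assumptions \ref{as:mono} and \ref{as:shape} hold. Suppose that the true laws $F_g$ are regular and the $24$ true $\pi_{g\mid a}$ are positive. For almost all locations and scales, the following hold.
\begin{itemize}
\item[(i)] In each cell, the list of components $Q_{a,g}$ is identifiable up to order.
\item[(ii)] If no two classes that share a cell have the same shape, then $\pi_{g\mid a}$, $\pi_g$, $\pi_g(\Ev)$ and $\pi_g(\tilde\Ev)$ are all identifiable.
\item[(iii)] If two classes in a cell have the same shape, then their probabilities $\pi_g(\tilde\Ev)$ in that cell are not identifiable. Neither are their probabilities $\pi_g(\Ev)$, if these are unequal.
\end{itemize}
\end{theorem}

In case (ii), the causal risks $\pr(Y_a=1)$ are identifiable despite the confounding. Part (i) also makes Assumption~\ref{as:nc} refutable, because that assumption forces the same six masses to appear at all four levels.

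\subsection{Identification without the monotonicity assumption}

Now let $A$ have any finite number $J\ge2$ of levels, each with positive probability. For $p$ binary exposures, $J=2^p$. All classes $g\in\{0,1\}^J$ are allowed, and cells and components are defined as before. The classes are no longer fewer than the $2J$ cells, so we let the shape depend on the level in place of the class.

\begin{assumption}[Level-specific shapes]\label{as:level}
There are probability laws $F_a$, locations $\mu_{a,g}$ and scales $\sigma_{a,g}>0$, all unknown, such that given $A=a$ and $G=g$, the variable $W$ is distributed as $\mu_{a,g}+\sigma_{a,g}\varepsilon_a$ with $\varepsilon_a\sim F_a$.
\end{assumption}

\begin{theorem}\label{thm:nomono}
Let Assumptions \ref{as:nc} and \ref{as:level} hold. Suppose that each true $F_a$ is regular and each true $\pi_g$ is positive. For almost all locations and scales, a vector $\pi'$ belongs to some competitor if and only if, in every cell, the lists $(\pi'_g:g_a=y)$ and $(\pi_g:g_a=y)$ agree up to order. In particular, if the true $\pi_g$ are distinct, then $\pi_g$ and $\pi_g(\Ev)$ are identifiable. If in addition each true $F_a$ has moments of all orders and is determined by them, then $\pi_g(\tilde\Ev)$ is identifiable.
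\end{theorem}

For $J=4$ and normal $F_a$, this gives the conclusions of Theorem~2 of \citet{luoA} under their condition of distinct proportions, for almost all means and variances, without the knowledge that the laws are normal.

\section{Implications for Causal Attribution in Lung Cancer}\label{sec:lung}

In the data analysed by \citet{luoA}, the risks $\delta_{00},\delta_{01},\delta_{10},\delta_{11}$ are $6/5057$, $5/749$, $118/12383$ and $141/3130$. Taken as population values, they place the probability of synergy for a doubly exposed patient between $66.66\%$ and $78.85\%$. They do not satisfy \eqref{eq:risk}, so the correction in Proposition~\ref{prop:normal} does not affect that analysis. By Theorem~\ref{thm:main}, a secondary outcome that satisfies Assumption~\ref{as:shape} with regular laws would reduce the interval to a point, for almost all locations and scales.

The body weights used in that analysis were simulated from normal laws that depend on the class alone. This is the situation of Example~\ref{ex:null}, where the shapes cannot be left unrestricted. An investigator who doubts the parametric family should therefore choose a secondary outcome that responds to both exposures. We do not analyse new data here.

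\section{Discussion}\label{sec:disc}

Under monotonicity, the eight cells generically determine six unknown laws together with their weights, locations and scales. The remaining ambiguity is one of labels, and Theorems \ref{thm:main} and \ref{thm:conf} describe it exactly.

The results have limits. The null set in our proofs is a countable union of algebraic hypersurfaces, and we do not claim that it is the smallest possible. It includes the values at which a mean or a variance is the same at all levels, so the theorems do not replace the parametric results for such values. Uniform and discrete laws are not regular. Assumption~\ref{as:shape} is substantive, especially under confounding, since selection into exposure must preserve the shape of $W$ within a class. Finally, we have studied identification only. Estimation and its precision remain open.

\newpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

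Section~\ref{app:pre} fixes the algebraic notation. Sections \ref{app:split} and \ref{app:count} prove two lemmas used for all three theorems. Section~\ref{app:comp} recovers the components under monotonicity, and Sections \ref{app:main} and \ref{app:nomono} complete the proofs.

\section{Additional notation}\label{app:pre}

Let $H$ be the group, under composition, of maps $h(w)=\mu(h)+\sigma(h)w$ with $\sigma(h)>0$. For a subfield $K\subset\R$, let $H(K)$ be the subgroup with $\mu(h),\sigma(h)\in K$. A list of maps is \emph{generic over $K$} if all their locations and scales together are algebraically independent over $K$. If $K$ is countable, almost every list of a given length is generic over $K$.

Write $hF$ for the image of a measure $F$ under $h$. This makes the finite signed measures a left module over the group algebra $\Lambda=\R[H]$. A \emph{monomial} is an element $qh$ with $q\in\R\setminus\{0\}$ and $h\in H$. The monomials of an element of $\Lambda$ are counted after collecting equal maps.

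Ordering $H$ by values at large $w$ gives a total order that is invariant on both sides. Hence $\Lambda$ has no zero divisors. We use Tamari's theorem: if the group algebra of an amenable group over a field has no zero divisors, then it satisfies the left and right Ore conditions \citep[see the appendix of][]{bartholdi}. The group $H$ is solvable, hence amenable. So $\Lambda$ lies in a skew field $\D$ in which any finitely many elements have a common left denominator, and also a common right denominator, in $\Lambda$. Scalars act on column vectors from the right and on row vectors from the left.

A \emph{grading} is a homomorphism $\omega$ from $((0,\infty),\times)$ to $(\R,+)$, not necessarily continuous. It gives $qh$ the degree $\omega(\sigma(h))$. For $0\ne\lambda\in\Lambda$, let $\deg\lambda$ be the largest degree of its monomials, and let $\tp\lambda$ be the sum of those that attain it. Put $\deg0=-\infty$. As there are no zero divisors, $\deg$ is additive and $\tp$ is multiplicative on products. The group $(0,\infty)$ is a vector space over $\mathbb{Q}$. Therefore a grading can be chosen to vanish on $K\cap(0,\infty)$ and to give any prescribed degrees to a list of maps generic over $K$.

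\section{Linear relations among regular laws}\label{app:split}

\begin{lemma}\label{lem:split}
For each regular collection there is a countable field $K\subset\R$ with the following property. If $\sum_{i=1}^r q_ih_iF_i=0$, where $q_i\in\R$, $h_i\in H$ and the $F_i$ belong to the collection, then the terms with $h_i$ in any one left coset $hH(K)$ also sum to zero.
\end{lemma}

\begin{proof}
Suppose first that Definition~\ref{def:reg}(b) holds. A law without atoms is fixed by no element of $H$ other than the identity. So only finitely many maps carry one member of the collection to another. Let $K$ be generated by their locations and scales. By linear independence, the terms with the same law $h_iF_i$ cancel among themselves, and $h_iF_i=h_jF_j$ implies $h_i^{-1}h_j\in H(K)$. This proves the lemma in that case. From now on, suppose that (a) holds.

\emph{Step 1: analytic families of relations.}
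Let $q_i(\xi)$ and $h_i(\xi)$ be real analytic on an open ball $U$, with $\sum_iq_i(\xi)h_i(\xi)F_i=0$ for all $\xi\in U$. Put $i$ and $j$ in the same \emph{packet} if $h_i^{-1}h_j$ is constant on $U$. We claim that each packet sums to zero for all $\xi$. This is trivial if $U$ is a point.

Otherwise, discard the packets whose sum is identically zero, and suppose that some remain. Sort the remaining terms into groups, indexed by $l$, according to whether $\sigma(h_i)/\sigma(h_j)$ is constant. Let $s_l(\xi)$ be the scale of one member of group $l$. Two members of the group are in the same packet exactly when $\{\mu(h_i)-\mu(h_j)\}/s_l$ is constant. For each packet $\kappa$, expand its coefficients $q_i$ in a basis $(p_{\kappa j})_j$ of their linear span. The Fourier transform of the sum of group $l$ is then $\Psi_l(\xi,s_l(\xi)t)$, where
\[
\Psi_l(\xi,t)=\sum_{\kappa\text{ in group }l}\ \sum_j p_{\kappa j}(\xi)\,e^{\mathrm{i}t\nu_\kappa(\xi)}\,\phi_{\kappa j}(t).
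\]
Here the $\nu_\kappa$ are real analytic with nonconstant differences. The $\phi_{\kappa j}$ are continuous, decrease faster than any power, and are not all zero. Put $\rho_l=\sum_{\kappa,j}|\phi_{\kappa j}|^2$ and $I_{l,N}=\int t^{2N}\rho_l(t)\,dt\in(0,\infty)$. For every closed ball $U'\subset U$ of positive radius,
\begin{equation}\label{eq:root}
\Big(I_{l,N}^{-1}\int_{U'}\int_\R t^{2N}|\Psi_l(\xi,t)|^2\,dt\,d\xi\Big)^{1/(2N)}\longrightarrow1\qquad(N\to\infty).
\end{equation}

The upper bound in \eqref{eq:root} follows from $|\Psi_l|^2\le C\rho_l$ on $U'$. For the lower bound, let $\chi(t)$ be the least eigenvalue of the Gram matrix of the functions $p_{\kappa j}e^{\mathrm{i}t\nu_\kappa}$ in $L^2(U')$. The double integral is at least $\int t^{2N}\chi\rho_l$. A nonconstant analytic function has nonzero gradient almost everywhere, so it carries Lebesgue measure on $U'$ to an absolutely continuous measure. By the Riemann--Lebesgue lemma, the Gram entries between different packets tend to zero as $|t|\to\infty$. The diagonal blocks are constant and positive definite. Hence $\chi$ is bounded away from zero for large $|t|$. Since the Gram determinant is analytic in $t$, the function $\chi$ has finitely many zeros.

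If $\rho_l$ has unbounded support, a bounded interval contributes $o(I_{l,N})$ to $I_{l,N}$, and the lower bound follows. If the support is bounded, then $\chi\rho_l$ has the same support. The $2N$th roots of $\int t^{2N}\chi\rho_l$ and of $I_{l,N}$ then both tend to the largest $|t|$ in it. This proves \eqref{eq:root}.

Pass to a subsequence of $N$ along which $(I_{l,N}/\max_{l'}I_{l',N})^{1/(2N)}\to\theta_l$ for all $l$. Some $\theta_l$ equals $1$. The ratios of different $s_l$ are analytic and nonconstant, so at some point the positive numbers among the $\theta_l/s_l$ are distinct. Thus there are a closed ball $U'$, an index $l_0$ and numbers $\alpha>\beta>0$ such that on $U'$ we have $\theta_{l_0}/s_{l_0}>\alpha$, and $\theta_l/s_l<\beta$ for $l\ne l_0$. The squared norm of $t^N\Psi_l(\xi,s_l(\xi)t)$ in $L^2(U'\times\R)$ is
\[
\int_{U'}s_l(\xi)^{-2N-1}\int_\R t^{2N}|\Psi_l(\xi,t)|^2\,dt\,d\xi .
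\]
Divide it by $\max_{l'}I_{l',N}$. By \eqref{eq:root}, the result is eventually at least $\alpha^{2N}$ for $l=l_0$, and at most $\beta^{2N}$ for the other $l$. These functions sum to zero, so this contradicts the triangle inequality. The claim follows.

\emph{Step 2: countably many families contain all relations.}
Fix $r$ and $F_1,\dots,F_r$. A finite real measure is determined by its Stieltjes transform. So the relations $(q_i,h_i)_{i\le r}$ form the common zero set of the functions
\[
\sum_iq_i\int\frac{dF_i(w)}{\zeta-h_i(w)},\qquad \operatorname{Im}\zeta>0,
\]
whose real and imaginary parts are real analytic on $\R^r\times H^r$.

The common zero set of any family of analytic functions on a connected analytic manifold is a countable union of analytic images of balls, possibly of dimension zero. To see this, use induction on the dimension. The statement is clear if all the functions vanish. Otherwise take one, $f$, that does not. In a chart, each zero of $f$ lies on one of the hypersurfaces $\{\partial^\iota f=0,\ \nabla\partial^\iota f\ne0\}$, where $\iota$ is a multi-index. Apply the induction hypothesis to the countably many connected components of these hypersurfaces.

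Let $K$ be generated by the locations and scales of all the constants $h_i^{-1}h_j$ within packets, over all these families and all choices of $r,F_1,\dots,F_r$. This field is countable. Each relation belongs to one of the families, and each of its packets lies in one left coset of $H(K)$ and sums to zero.
\end{proof}

\section{Counting the parameters of a competitor}\label{app:count}

Consider finitely many cells and finitely many \emph{terms} $e$. Each term lies in a cell $c(e)$, and no cell is empty. Let
\begin{equation}\label{eq:true}
\Phi_c=\sum_{e:\,c(e)=c}p_ex_eF_e ,
\end{equation}
where $p_e>0$, the $F_e$ form a regular collection, and the maps $x_e$ are generic over the field $K$ of Lemma~\ref{lem:split}. Suppose also that $\Phi=Eu$, where $u$ is a vector of finite measures and $E$ is a matrix over $\Lambda$ with fewer columns than rows. Assume that the total number of monomials in row $c$ of $E$ is at most the number of terms in cell $c$.

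A \emph{null row} is a row vector $L$ over $\Lambda$ with $LE=0$. Let $\Cc$ be the nonempty set of cells at which some null row is nonzero. Let $E_\Cc$ consist of the rows of $E$ in $\Cc$, with zero columns deleted. Let $m$ be its number of columns, $V\subset\D^\Cc$ its column space, and $n$ the number of terms in the cells of $\Cc$. Write $\one_c$ for the coordinate vectors.

To \emph{normalize} a column is to choose one of its monomials $qh$, multiply the column on the right by $h^{-1}$, and apply $h$ to the corresponding entry of $u$. This changes neither $V$ nor any product $E_{cg}u_g$.

\begin{lemma}\label{lem:count}
\textup{(i)} The matrix $E_\Cc$ has rank $m<|\Cc|$ and exactly $n$ monomials. After any normalization of its columns, the maps of the $n-m$ monomials not chosen are generic over $K$.

\textup{(ii)} There are $m$ disjoint nonempty sets $B$ of terms in the cells of $\Cc$, and maps $\tau_e\in H(K)$, with the following property. Put $z_e=x_e\tau_e^{-1}$ and $P_e=\tau_eF_e$. For each $B$ and each Borel set $S$,
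\[
v_B(S)=\sum_{e\in B}p_eP_e(S)\,z_e\one_{c(e)}\in V,
\]
and the vectors $v_B=v_B(\R)$ form a basis of $V$.
\end{lemma}

\begin{proof}
We consider only cells in $\Cc$. The space $V$ consists of the vectors killed by all null rows. By the definition of $\Cc$, it contains no $\one_c$.

\emph{Step 1: there are at least $m$ blocks.}
Let $E_\Cc$ have $n'\le n$ monomials. Normalize its columns, let $k$ be the field generated over $K$ by the locations and scales of the remaining $n'-m$ maps, and put $\Gamma=H(k)$. Sort the terms with $x_e\notin\Gamma$ into \emph{blocks} according to the double coset $\Gamma x_eH(K)$, and let $b$ be the number of blocks. For each block $B$, choose a representative $x_B$ and write $x_e=\gamma_ex_B\tau_e$ with $\gamma_e\in\Gamma$ and $\tau_e\in H(K)$. Then $z_e=\gamma_ex_B$. The location and scale of every $x_e$ lie in the field generated over $k$ by those of the $x_B$. Comparing transcendence degrees gives
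\begin{equation}\label{eq:trdeg}
2n\le\operatorname{trdeg}_Kk+\operatorname{trdeg}_kk\big(\mu(x_B),\sigma(x_B):B\big)\le2(n'-m)+2b .
\end{equation}
In particular, $b\ge m$.

\emph{Step 2: each block gives a vector of $V$.}
Fix $B$ and let $\Delta=H(K)\cap x_B^{-1}\Gamma x_B$. A map $w\mapsto\alpha+\beta w$ in $H(K)$ belongs to $\Delta$ exactly when
\begin{equation}\label{eq:stab}
\alpha\,\sigma(x_B)+(1-\beta)\,\mu(x_B)\in k .
\end{equation}
Since $x_B\notin\Gamma$, such pairs $(\alpha,1-\beta)$ lie on a line through the origin. So $\Delta$ consists of translations, or of dilations about a single point $w_0$. In both cases $\R[\Delta]$ is a commutative domain.

Splitting a null row along the left cosets of $\Gamma$ shows that it is a left combination of null rows with entries in $\R[\Gamma]$. Let $L$ be one of the latter. We have $L\Phi=LEu=0$. The set $\Gamma x_B$ is a union of left cosets $\eta\Delta$, and different ones lie in different left cosets of $H(K)$. For $e\in B$, write $L_{c(e)}p_ez_e=\sum_\eta\eta\lambda_{\eta e}$, where $\eta$ runs over coset representatives and $\lambda_{\eta e}\in\R[\Delta]$. Terms outside $B$ contribute to $L\Phi$ only through maps outside $\Gamma x_BH(K)$. Lemma~\ref{lem:split} therefore gives $\sum_{e\in B}\lambda_{\eta e}P_e=0$ for every $\eta$.

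Let $\mathcal{P}$ be the $\R[\Delta]$-module generated by the $P_e$ with $e\in B$, and let $f:\mathcal{P}\to\R[\Delta]$ be $\R[\Delta]$-linear. Apply $f$ to the last equation, multiply by $\eta$, and sum over $\eta$. This gives $\sum_{e\in B}L_{c(e)}p_ez_ef(P_e)=0$ for all such $L$, and hence
\begin{equation}\label{eq:vec}
\sum_{e\in B}p_ez_ef(P_e)\one_{c(e)}\in V .
\end{equation}

There is a nonzero $f$. Indeed, $\lambda P_e\ne0$ whenever $0\ne\lambda\in\R[\Delta]$. For translations, this holds because the Fourier transform of $P_e$ is nonzero near the origin, while a nonzero exponential sum has isolated zeros. Dilations reduce to translations by $w\mapsto\log|w-w_0|$, as $P_e$ has no atoms. Thus $\mathcal{P}$ remains nonzero after extending scalars to the fraction field of $\R[\Delta]$. Take a nonzero linear functional there and clear denominators.

\emph{Step 3: these vectors are independent.}
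We adapt the usual link between matchings and the rank of a generic matrix \citep{edmonds}. By Step 2, each block has a vector $v'_B=\sum_{e\in B'}x_e\lambda_e\one_{c(e)}\in V$, where $\emptyset\ne B'\subset B$ and $0\ne\lambda_e\in\R[H(K)]$.

Suppose that for some family of blocks we can choose terms $e_B\in B'$ in distinct cells. Take a grading that vanishes on $K\cap(0,\infty)$, gives the chosen $x_{e_B}$ degree $1$, and gives all other $x_e$ degree $0$. Consider the square matrix formed by these $v'_B$ on the chosen cells. Its diagonal entries have degree $1$ and its other entries have degree at most $0$. In a nontrivial relation $\sum_Bv'_Bd_B=0$ with $d_B\in\Lambda$, take $B$ with $\deg d_B$ largest. In row $c(e_B)$, the diagonal product then has larger degree than all the others, which is impossible. So these vectors are independent.

If no such choice exists for the family of all blocks, Hall's marriage theorem gives a family whose sets $B'$ together meet fewer cells than there are blocks in it. Take a minimal one, with $j$ blocks. It meets exactly $j-1\ge1$ cells, and any $j-1$ of its blocks satisfy Hall's condition. Their vectors are independent, so they span all vectors supported on those cells. Then $V$ contains some $\one_c$, a contradiction. Hence $b\le\dim V\le m$.

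\emph{Step 4: equality.}
It follows that $b=\dim V=m$, that $n'=n$, and that both transcendence degrees in \eqref{eq:trdeg} attain their bounds. A nonzero null row exists, so $m<|\Cc|$. This proves (i). Each $x_B$ is now generic over $k$, so $\Delta$ is trivial by \eqref{eq:stab}. We may therefore take $f(P)=P(S)$ in \eqref{eq:vec}. Step 3 applies to the vectors with $S=\R$, which proves (ii).
\end{proof}

\section{Recovering the components under monotonicity}\label{app:comp}

Call a cell \emph{pure}, \emph{small} or \emph{large} if it contains one, three or five classes. Arrange the four \emph{middle} classes cyclically as
\[
g^0=0001,\qquad g^1=0011,\qquad g^2=0111,\qquad g^3=0101,
\]
with indices modulo $4$. The small cells are $c_0=(01,0)$, $c_1=(10,1)$, $c_2=(01,1)$ and $c_3=(10,0)$. The middle classes in $c_j$ are $g^j$ and $g^{j+1}$. Let $a_j$ be the level of $c_j$.

\begin{lemma}\label{lem:comp}
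Let Assumptions \ref{as:mono} and \ref{as:shape} hold, with regular true laws and positive true $\pi_{g\mid a}$. Suppose that the $24$ maps $x_{a,g}(w)=\mu_{a,g}+\sigma_{a,g}w$ are generic over the field $K$ of Lemma~\ref{lem:split}. Then, in each cell, every competitor has the true list of components up to order.
\end{lemma}

\begin{proof}
Use \eqref{eq:true} with the terms $e=(a,g)$. Let a competitor have probabilities $\pi'_{g\mid a}$, maps $h_{a,g}$ and laws $u_g$. Then $\Phi=Eu$, where the $8\times6$ matrix $E$ has the entry $\pi'_{g\mid a}h_{a,g}$ in row $(a,g_a)$ and column $g$, and zeros elsewhere.

\emph{Step 1: $\Cc$ contains every cell.}
By Lemma~\ref{lem:count}(i), $m$ is the number of classes occurring in the cells of $\Cc$, and $m<|\Cc|$. Suppose that some class does not occur. Then $|\Cc|\le4$ and $m\le3$. So $\Cc$ has no large cell and at most one small cell. If it has a small cell, then $m\ge3\ge|\Cc|$. If it has none, then $m=|\Cc|$. Both are impossible.

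Hence $E_\Cc$ has rank $6$. Any other row would be a left combination of its rows, and so would belong to $\Cc$. Thus $E_\Cc=E$ and all $\pi'_{g\mid a}$ are positive. Normalize so that each $h_{00,g}$ is the identity. The other $18$ maps are then generic over $K$.

\emph{Step 2: a graph for $E$.}
We represent $E$ by a bipartite graph and use the absence of short cycles to control sparse vectors, as is done for codes \citep{tanner}. The \emph{nodes} are the pairs $(g,\eta)$ and the \emph{sites} are the pairs $(c,\eta)$, with $\eta\in H$. Join the node $(g,\eta)$ to the four sites $((a,g_a),h_{a,g}\eta)$. A site in cell $c$ has exactly one neighbour in each class of $c$. A vector $d\in\Lambda^6$ is a finitely supported real function on the nodes. The value of $Ed$ at a site is a combination, with positive coefficients, of the values of $d$ at its neighbours. The same formula defines $Ed$ when the support is infinite.

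The middle nodes and the small sites form disjoint paths, which we call \emph{lines}. The nodes of a line are $(g^j,\eta_j)$, $j\in\mathbb{Z}$, where
\[
\eta_{j+1}=t_j\eta_j,\qquad t_j=h_{a_j,g^{j+1}}^{-1}h_{a_j,g^j}.
\]
The maps $t_0,\dots,t_3$ are built from disjoint pairs of generic maps, so they are generic. Put $T_{j,r}=t_{j+r-1}\cdots t_j$ for $r\ge1$. Comparing scales shows that $T_{j,r}$ is neither the identity nor the inverse of any $T_{j',r'}$. In particular, lines are infinite in both directions. Moreover,
\begin{equation}\label{eq:words}
T_{j,r}=T_{j',r'}\quad\text{implies}\quad r=r'\ \text{ and }\ j\equiv j'\pmod 4 .
\end{equation}
The scales give $r=r'$. The location of $T_{j,r}$ is a polynomial in the locations and scales of the $t_i$, and its only term of degree one is $\mu(t_{j+r-1})$. This gives $j\equiv j'$. The graph has two further properties.

\smallskip
(G1) \emph{In either large cell, different nodes of a line have different sites, and two different lines have at most one site in common.}

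In the cell $(00,0)$, the site of $(g^j,\eta_j)$ is indexed by $\eta_j$. The first assertion holds because no $T_{j,r}$ is the identity. Two common sites would give $\eta_j=\eta'_{j'}$ and $\eta_{j+r}=\eta'_{j'+r'}$, with $r\ge1$ and $r'\ne0$. The scales exclude $r'<0$. Then \eqref{eq:words} gives $j\equiv j'$, so the lines share a node and coincide. For the cell $(11,1)$, normalize at the level $11$, which only renames the nodes.

\smallskip
(G2) \emph{Every cycle has more than four nodes.}

A cycle with at most four nodes projects to a closed walk without backtracking, of length at most eight, in the incidence graph of classes and cells. Let $N_{a,g}$ be the net number of steps from $g$ to $(a,g_a)$. As the cycle closes, $\prod_{a,g}\sigma(h_{a,g})^{N_{a,g}}=1$. Genericity gives $N_{a,g}=0$ for $a\ne00$. As $\sum_aN_{a,g}=0$, the same holds for $a=00$. So each edge used is used at least twice, and at most four edges are used. In a simple bipartite graph, such a walk must go round a four-cycle in one direction. Its net counts are then nonzero, a contradiction.

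\emph{Step 3: every $v\in V\cap\Lambda^8$ equals $Ed$ for some $d\in\Lambda^6$.}
The equations of $v=Ed$ in the pure cells determine $d_{0000},d_{1111}\in\Lambda$. The equations in the small cells are then two-term recursions along the lines, with finitely many nonzero right-hand sides in all. Since $\prod_j\sigma(t_j)\ne1$, the scale $\sigma(\eta_j)$ tends to infinity at one end of a line and to zero at the other. Solve each recursion with $d=0$ near the first end. The resulting $d$ is supported on finitely many lines, apart from $d_{0000}$ and $d_{1111}$. It has finitely many monomials with scale above any positive threshold. Formal sums with this last property form a left $\Lambda$-module. Taking top parts for the grading $\omega=\log$ shows that no nonzero element of $\Lambda$ kills a nonzero sum of this kind.

The six pure and small rows of $E$ are independent. To see this, let $L$ be a null row supported on them. Column $g^j$ gives $L_{c_{j-1}}E_{c_{j-1},g^j}=-L_{c_j}E_{c_j,g^j}$. If one $L_{c_j}$ is nonzero, all four are, and adding degrees gives $\prod_j\sigma(t_j)=1$, which is false. So the four vanish, and the remaining two columns give $L=0$.

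Any seven rows are dependent. So for each large cell $c$ there is a null row $L$ that is nonzero at $c$ and zero at the other large cell. Since $Lv=0$ and $v-Ed$ vanishes in the pure and small cells, $L_c(v-Ed)_c=0$. Hence $v=Ed$. By (G1), all but finitely many nodes in the support of $d$ have a site in $(00,0)$ that is adjacent to no other node of the support. The vector $v$ is nonzero at each such site. So the support of $d$ is finite.

\emph{Step 4: if $0\ne v\in V\cap\Lambda^8$ has at most four monomials, at most one of them in a pure cell, then $v$ is a column of $E$ times a monomial.}
Write $v=Ed$ by Step 3. We may suppose that $d_{0000}=0$ and that $d_{1111}$ has $\epsilon\le1$ monomials. The opposite case is the same, with $(11,1)$ in place of $(00,0)$. Let the support of $d$ have $n_0$ middle nodes, lying on $s$ lines. If $s=0$, we are done.

Otherwise, on each of these lines take the two small sites just beyond the first and last nodes of the support. At most $2\epsilon$ of these $2s$ sites are adjacent to the node of class $1111$, and $v$ is nonzero at the rest. So $v$ has at least $2s-\epsilon$ monomials in the pure and small cells, and $s\le2$. The cell $(00,0)$ does not contain $1111$, so by (G1) it carries at least $n_0-2(s-1)$ further monomials. Thus $n_0+2-\epsilon\le4$, and the support has $r=n_0+\epsilon\le4$ nodes.

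By (G2), these nodes and their adjacent sites form a forest. Each node has degree four, so the forest has at least $2r+2$ leaves. Every leaf is a site at which $v$ is nonzero. Hence $r=1$.

\emph{Step 5: the blocks match the columns.}
The vectors of $V$ that vanish in both pure cells form the span of the four middle columns. Since the six $v_B$ are independent, the two terms in the pure cells must belong to two different blocks. Each $v_B$ has $|B|$ monomials, so Step 4 gives $|B|\ge4$. There are only $24$ terms. Hence the blocks partition them, each block has four terms, and $v_B=E_{\cdot g}\lambda_g$ for a class $g$ and a monomial $\lambda_g$. By independence, this pairs blocks with classes bijectively.

For $e_0\in B$, the vector $v_B(S)-v_BP_{e_0}(S)$ lies in $V$ and has at most three monomials. By Step 4 it is zero. So all $P_e$ with $e\in B$ equal one law $P_B$. Put $\tilde u_g=\lambda_gP_B$. For $e\in B$,
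\begin{equation}\label{eq:match}
E_{c(e),g}\,\tilde u_g=p_ez_eP_e=p_ex_eF_e .
\end{equation}
In particular, $E\tilde u=\Phi=Eu$.

\emph{Step 6: $u=\tilde u$.}
Put $\nu=u-\tilde u$, so that $E\nu=0$. The pure cells give $\nu_{0000}=\nu_{1111}=0$. The small cells show that $\nu_{g^{j+1}}$ is a nonzero multiple of $t_j\nu_{g^j}$. Hence $\nu_{g^j}$ is a multiple of $T_{j,4}\nu_{g^j}$. Comparing total variations shows that the finite measure $|\nu_{g^j}|$ is invariant under $T_{j,4}$. The scale of this map is not $1$, so the measure is concentrated at its fixed point. The four maps $T_{j,4}$ have the same scale and are distinct by \eqref{eq:words}, so their fixed points are distinct. The cell $(00,0)$ gives $\sum_j\pi'_{g^j\mid00}\nu_{g^j}=0$, and therefore $\nu=0$. The lemma now follows from \eqref{eq:match}.
\end{proof}

\section{The proofs of Theorems \ref{thm:main} and \ref{thm:conf} and Proposition \ref{prop:normal}}\label{app:main}

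For the two theorems, the null set consists of the lists $(x_{a,g})$ that are not generic over $K$. It remains to label the components. Labelling by weights is used by \citet{luoA} and, for noncompliance, by \citet{mercatanti}.

Suppose that the truth and a competitor assign colours $\kappa(g)$ and $\kappa'(g)$ to the six classes, with the same list of colours in each cell up to order. The pure cells show that the assignments agree at $0000$ and $1111$. The small cells then give the equalities of multisets
\[
\{\kappa'(g^j),\kappa'(g^{j+1})\}=\{\kappa(g^j),\kappa(g^{j+1})\}\qquad\text{for all }j.
\]
Agreement at one middle class spreads round the cycle. Therefore either $\kappa'=\kappa$, or
\begin{equation}\label{eq:swap}
\kappa'(g^j)=\kappa(g^{j-1})=\kappa(g^{j+1})\ne\kappa(g^j)\qquad\text{for all }j .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Colour a class by its probability and its shape. Both can be read from its component at any level, so Lemma~\ref{lem:comp} shows that the lists of colours agree. If $\pi'\ne\pi$, then \eqref{eq:swap} holds with two different probabilities. This is \eqref{eq:tie}, and $\pi'$ is the exchanged vector. Conversely, under \eqref{eq:tie}, exchange the components as in Example~\ref{ex:tie}. Each class receives the same probability and shape at all four levels, so the result is a competitor. With \eqref{eq:post}, this proves (i).

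If classes that share a cell always have different colours, then \eqref{eq:swap} is impossible. So $\kappa'=\kappa$, the colours label the components in every cell, and \eqref{eq:post} identifies $\pi_g(\tilde\Ev)$. If two classes in a cell have the same colour, exchanging their components in that cell alone gives a competitor. The two components are different measures by Lemma~\ref{lem:split}, because generic maps lie in different cosets of $H(K)$. So $\pi_g(\tilde\Ev)$ changes. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conf}]
Part (i) is Lemma~\ref{lem:comp}. For (ii), colour each class by its shape alone. Again \eqref{eq:swap} is impossible, so each $Q_{a,g}$ is identifiable. Now use \eqref{eq:post} and $\pi_g=\sum_a\pr(A=a)\pi_{g\mid a}$. For (iii), exchange the two components, with their masses, in the common cell. Assumptions \ref{as:mono} and \ref{as:shape} still hold, and the components are different measures as above.
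\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:normal}]
Distinct normal laws are linearly independent \citep{yakowitz}. So a competitor has the true nonzero components in each cell, and their number equals the number of classes in the cell. Colour each class by its probability. By \eqref{eq:swap}, $\pi'\ne\pi$ implies the stated ties. The exchange in Example~\ref{ex:tie} gives the converse.
\end{proof}

\section{The proof of Theorem \ref{thm:nomono}}\label{app:nomono}

\begin{proof}
Fix a level $a$. Let $K$ be the field of Lemma~\ref{lem:split} for $F_a$, and suppose that the $n=2^J$ true maps at this level are generic over $K$. For a competitor with probabilities $\pi'_g$, maps $h_{a,g}$ and law $u$, we have $\Phi_{a,y}=\beta_yu$, where $\beta_y=\sum_{g:\,g_a=y}\pi'_gh_{a,g}\ne0$. Apply Lemma~\ref{lem:count} to the single column $E=(\beta_0,\beta_1)^{\mathsf T}$, and normalize it. Both cells lie in $\Cc$, the column has $n$ monomials, of which $n-1$ have generic maps, and there is one block $B$.

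We claim that every nonzero $v=(v_0,v_1)^{\mathsf T}\in V$ of the form $\sum_{e\in B}q_ez_e\one_{c(e)}$, with real $q_e$, equals $E\lambda$ for a monomial $\lambda$.

There are nonzero $d,d'\in\Lambda$ with $v_yd'=\beta_yd$ for $y=0,1$. Restrict the gradings to the $\mathbb{Q}$-span of the scales occurring in $E$ and $v$. The restrictions form a finite-dimensional real vector space, on which the degree of each monomial is a linear function. Within each of the four sums $\beta_0,\beta_1,v_0,v_1$, these functions are affinely independent, by genericity. So each monomial is the top part of its sum on a nonempty open set. Call a hyperplane a \emph{wall} of a sum if two of its monomials have equal degrees there. By genericity again, $\beta_0$ and $\beta_1$ have no common wall, and neither do $v_0$ and $v_1$. Off the walls, the monomial
\[
\lambda(\omega)=(\tp\beta_y)^{-1}\tp v_y=(\tp d)(\tp d')^{-1}
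\]
is locally constant and does not depend on $y$.

Cross a wall at a point that lies on no other hyperplane of this arrangement. For some $y$, it is not a wall of $\beta_y$. Hence $\deg\lambda=\deg v_y-\deg\beta_y$ is a convex function of $\omega$ near that point. For some $y'$, it is not a wall of $v_{y'}$, so the same function is also concave. It is therefore affine, and so is $\deg v_y$. Thus neither $\tp\beta_y$ nor $\tp v_y$ changes in the crossing. It follows that $\lambda(\omega)$ is one monomial $\lambda$ for all $\omega$ off the walls. Every monomial of each sum is its top part somewhere, so $v_y$ and $\beta_y\lambda$ have the same monomials. This proves the claim.

In particular, $v_B=E\lambda$. So $B$ contains all $n$ terms, and in each cell the true probabilities are those of the competitor times the coefficient of $\lambda$, up to order. That coefficient is $1$, since both vectors sum to one. This proves that the lists agree. Conversely, if the lists for $\pi'$ agree with the true ones, reassigning the locations and scales within each cell gives a competitor with probabilities $\pi'$.

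Suppose that the $\pi_g$ are distinct. We argue as in the proof of Theorem~2 of \citet{luoA}. The vector $\pi'$ is a rearrangement of $\pi$, and the value $\pi_g$ appears in exactly the cells $(a,g_a)$. The class that carries this value under $\pi'$ must therefore be $g$. So $\pi'=\pi$.

For the last assertion, the vector $v_B(S)-v_BP_{e_0}(S)$ has fewer than $n$ monomials, so it is zero by the claim. Hence all $P_e$ equal one law $P$. The law $\tilde u=\lambda P$ has the shape of $F_a$, and the monomials of $E$ carry it to the true components. In particular, $\beta_0u=\beta_0\tilde u$. Write $\beta_0=\sum_iq_ih_i$ with $q_i>0$. Positivity shows that $u$ has moments of all orders. The $r$th moment of $\beta_0u$ is $\sum_iq_i\sigma(h_i)^r>0$ times the $r$th moment of $u$, plus a combination of lower moments. By induction, $u$ and $\tilde u$ have the same moments, so $u=\tilde u$. The competitor thus has the true components, and their distinct masses label them. Equation \eqref{eq:post} identifies $\pi_g(\tilde\Ev)$.
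\end{proof}

\end{document}
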